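# Building Lipschitz functions from classifier widths on finite metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anthony and Ratsaby bounded the error of a classifier on a finite metric space using the fact that its signed width function is Lipschitz. This paper asks for a converse: what total weight $K$ is needed to write every 1-Lipschitz function, up to an additive constant, as a linear combination of signed width functions? On $N$ points the worst case is polynomial. We always have $K\le N-1$, and some spaces have $K\ge N^{\log_2(3/2)}/5$. The exponent $\log_2(3/2)$ is exact for hierarchical spaces, which split recursively into two separated clusters. The examples can be arbitrarily close to ultrametrics, although ultrametrics satisfy $K\le\log_2N$. If $\Delta$ is the ratio of the largest distance to the smallest, we show that $K\le\frac53\Delta^{1/3}$, and that $K\ge\frac13\Delta^{1/10}$ occurs for arbitrarily large $\Delta$. The exact exponents for arbitrary spaces remain open.

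## 1 Introduction

### 1.1 Overview

Sample width was introduced by Anthony and Ratsaby for the real line [1], and extended by them to finite metric spaces [2] and to several categories [3]. The analysis in [2] has one geometric step. The signed width function of any classifier is shown to be 2-Lipschitz, and thereafter the width functions are treated as arbitrary bounded Lipschitz functions. We ask how much larger the second class is than the first. How far must the convex hull of the width functions be dilated before it contains every 1-Lipschitz function, up to a constant?

The question has an equivalent form in terms of learning. If a Lipschitz function has a large *average* margin on a distribution with equally likely labels, must some classifier have a large average signed width?

There are reasons to expect a small loss. For the *minimum* margin there is none, since thresholding a 1-Lipschitz function of margin $\gamma$ gives a classifier of width at least $\gamma$. Von Luxburg and Bousquet [7] showed that hard-margin Lipschitz classification has solutions built from distances to sets. Bourgain's embedding [6] recovers any $N$-point metric, within a factor $O(\log N)$, by averaging over distances to sets.

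We show that the loss can nevertheless be polynomial. Section 3 constructs spaces on which the contributions to every classifier's average width cancel at all scales except the smallest. Section 4 uses dominating sets to show that this construction is optimal, up to a constant factor, among hierarchical spaces, and to give a linear upper bound for all spaces. Section 5 gives bounds that do not involve the number of points.

Bounded linear combinations of distance functions are studied in [4], where the concern is their learnability. We know of no earlier bounds for the question considered here. The exponent $\log_2(3/2)$ also occurs, through the same recurrence, in Reingold and Tarjan's analysis of greedy matching [9], although we do not use their theorem.

### 1.2 The metric space, widths and total weight

Let $(X,d)$ be a metric space with $N\ge2$ points. Write $\operatorname{dist}(x,S)=\min_{y\in S}d(x,y)$, and let $\Delta$ be the ratio of $\operatorname{diam}(X)$ to the least positive distance.

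A *classifier* is a non-constant map $h:X\to\{-1,1\}$. Following [2], its *width* and *signed width* at $x$ are
$$w_h(x)=\min\{d(x,y):h(y)\ne h(x)\},\qquad f_h(x)=h(x)w_h(x).$$
On each of the two classes of $h$, the function $f_h$ is 1-Lipschitz, since there it is plus or minus the distance to a fixed set.

**Definition 1.1** $K(X)$ is the least $K$ such that every 1-Lipschitz $f:X\to\mathbb R$ can be written as
$$f=c+\sum_h a_hf_h,\qquad c\in\mathbb R,\quad \sum_h|a_h|\le K.$$

An *ultrametric* is a metric $d_0$ satisfying $d_0(x,z)\le\max\{d_0(x,y),d_0(y,z)\}$. We say that $X$ is *within $\alpha$ of an ultrametric* if $d_0\le d\le\alpha d_0$ for some ultrametric $d_0$. We also use a recursive, non-strict form of the separation property of [5].

**Definition 1.2** A finite metric space is *hierarchical* if it is a single point, or can be partitioned into two non-empty hierarchical subspaces so that $d(x,y)\le d(x,z)$ whenever $x,y$ lie in one part and $z$ lies in the other.

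Ultrametric spaces are hierarchical, as are subspaces of hierarchical spaces. Throughout,
$$\theta=\log_2(3/2)=0.5849\ldots$$

## 2 Measuring total weight by average margins

### 2.1 Average margins

For $\sigma:X\to\mathbb R$, write $\langle\sigma,f\rangle=\sum_x\sigma(x)f(x)$ and $\sigma(A)=\sum_{x\in A}\sigma(x)$. Call $\sigma$ *balanced* if $\sigma(X)=0$. For balanced $\sigma$, put
$$L(\sigma)=\max\{\langle\sigma,f\rangle:f\text{ is 1-Lipschitz}\},\qquad W(\sigma)=\max_h\langle\sigma,f_h\rangle.$$
Since $f_{-h}=-f_h$, we have $|\langle\sigma,f_h\rangle|\le W(\sigma)$ for every $h$.

Suppose that $P$ is a distribution on $X\times\{-1,1\}$ with equally likely labels, and let $\sigma(x)=P(x,1)-P(x,-1)$. Then $\langle\sigma,f\rangle$ is the expected margin $\mathbb E[yf(x)]$. Also, $L(\sigma)$ is half the Wasserstein distance between the two class-conditional distributions. (See [10] for this connection.)

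### 2.2 A duality result

Let $r(x)=\operatorname{dist}(x,X\setminus\{x\})$. We take the sign of $0$ to be $+1$.

**Lemma 2.1** *Every balanced $\sigma$ satisfies*
$$\sum_x|\sigma(x)|\,r(x)\le W(\sigma).\tag{1}$$
*Moreover, $K(X)$ is the maximum of $L(\sigma)/W(\sigma)$ over balanced $\sigma\neq0$.*

**Proof:** If $\sigma\ne0$, then $h=\operatorname{sign}\sigma$ is a classifier and $\langle\sigma,f_h\rangle=\sum_x|\sigma(x)|w_h(x)$. This gives (1).

The balanced vectors form the dual of the space of functions modulo constants. In that space, $L$ is the support function of the set of 1-Lipschitz functions, and $W$ is that of the symmetric convex set $\operatorname{conv}\{f_h\}$. One compact convex set contains another exactly when its support function is at least as large. ∎

## 3 Spaces on which no classifier has a large average width

### 3.1 The construction

**Theorem 3.1** *Let $k\ge1$ and $0<\varepsilon\le1/8$, and put $\beta=(1+\varepsilon)/(1-\varepsilon)$. There is a hierarchical metric on $\{0,1\}^k$, within $\beta^2$ of an ultrametric, with least distance $1$ and diameter at most $(3/(2\varepsilon))^{k-1}$. It carries a balanced $\sigma$ with $\|\sigma\|_1=1$ such that*
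$$W(\sigma)=1,\qquad L(\sigma)\ge\frac13\left(\frac{3(1-\varepsilon)}2\right)^k.$$

**Proof:** We construct, on $X_j=\{0,1\}^j$, a metric, a vector $\sigma_j$, and a 1-Lipschitz function $p_j:X_j\to[0,\lambda_j]$.

Put $\varepsilon_j=\varepsilon$ for $j<k$ and $\varepsilon_k=0$. On the one-point space $X_0$ let $\sigma_0=1$ and $p_0=0$. Given scales $\lambda_j$, to be specified shortly, define
$$\sigma_{j+1}(x,0)=\tfrac{1+\varepsilon_{j+1}}2\sigma_j(x),\qquad \sigma_{j+1}(x,1)=-\tfrac{1-\varepsilon_{j+1}}2\sigma_j(x),$$
$$p_{j+1}(x,0)=p_j(x),\qquad p_{j+1}(x,1)=\lambda_{j+1}-p_j(x).$$
Then $\|\sigma_j\|_1=1$, the total mass of $\sigma_j$ is $\varepsilon^j$ for $j<k$, and $\sigma=\sigma_k$ is balanced. The numbers $v_j=-\langle\sigma_j,p_j\rangle$ satisfy $v_0=0$ and
$$v_{j+1}=v_j+\tfrac12(1-\varepsilon_{j+1})\,\varepsilon^j\lambda_{j+1}.\tag{2}$$

*The metric.* The two points of $X_1$ are at distance $\lambda_1=1$. For $1\le j<k$, put
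$$\ell_j=v_j/\varepsilon^j,\qquad g_j=\ell_j+p_j,\qquad \lambda_{j+1}=\frac{\ell_j^2}{\ell_j+\lambda_j}.$$
The constant $\ell_j$ is chosen so that
$$\langle\sigma_j,g_j\rangle=0.\tag{3}$$
Give each half of $X_{j+1}$ the metric of $X_j$, and define the cross distances by
$$d\big((x,0),(y,1)\big)=\frac{g_j(x)\,g_j(y)}{\ell_j+\lambda_j}.\tag{4}$$

We check inductively that this is a metric, that $p_j$ has the stated properties, and that $\operatorname{diam}(X_j)\le\beta^2\lambda_j$. By (2), $\ell_j\ge(1-\varepsilon)\lambda_j/(2\varepsilon)$, so $1+\lambda_j/\ell_j\le\beta$. Since $\varepsilon\le1/8$, we have $(1-\varepsilon)/(2\varepsilon)\ge\beta^3$. Hence
$$\lambda_{j+1}\ge\ell_j/\beta\ge\beta^2\lambda_j\ge\operatorname{diam}(X_j).\tag{5}$$

The cross distances lie between $\lambda_{j+1}$ and $\ell_j+\lambda_j\le\beta^2\lambda_{j+1}$. By (5), they are at least as large as every distance within a half. Also, (4) is 1-Lipschitz in each of $x$ and $y$, because $g_j$ is 1-Lipschitz and $0<g_j\le\ell_j+\lambda_j$. These two facts give all the triangle inequalities.

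The function $p_{j+1}$ takes values in $[0,\lambda_{j+1}]$ and is 1-Lipschitz on each half, so it is 1-Lipschitz. This completes the induction.

By (5), $X_k$ is hierarchical and has least distance $1$. It is within $\beta^2$ of the ultrametric that assigns distance $\lambda_j$ to points whose last differing coordinate is the $j$th.

*The Lipschitz margin.* For $1\le j<k$ we have $v_j/\beta\le\varepsilon^j\lambda_{j+1}\le v_j$. Since $(1-\varepsilon)/\beta\ge1-3\varepsilon$, equation (2) gives
$$\tfrac32(1-\varepsilon)v_j\le v_{j+1}\le\tfrac32v_j.$$
Now $(1-\varepsilon)/2\le v_1\le1/2$ and $L(\sigma)\ge v_k$, which proves the bound on $L(\sigma)$. For $k\ge2$, the diameter is at most $\beta\ell_{k-1}\le(3/(2\varepsilon))^{k-1}$.

*The widths.* A *$j$-block* is a subset of $X_k$ obtained by fixing the last $k-j$ coordinates. On such a block, $\sigma$ is a multiple of $\sigma_j$. Given a classifier $h$, partition $X_k$ into the maximal blocks on which $h$ is constant.

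Let $A$ be one of these, a $j$-block, and let $B$ be the other half of the $(j+1)$-block containing it. By maximality, the set $B'$ of points of $B$ labeled oppositely to $A$ is non-empty. By (5), $w_h(x)=\operatorname{dist}(x,B')$ for every $x\in A$. If $j\ge1$, then (4) gives
$$w_h(x)=g_j(x)\cdot\frac{\min_{y\in B'}g_j(y)}{\ell_j+\lambda_j}\qquad(x\in A).$$
So, by (3), $A$ contributes exactly zero to $\langle\sigma,f_h\rangle$. If $j=0$, the single point of $A$ has width $1$. Thus $W(\sigma)\le\|\sigma\|_1=1$, and (1) gives equality. ∎

On this space, then, no classifier has a larger average signed width than the one that memorizes the labels, whose width everywhere equals the least distance.

### 3.2 Lower bounds on the total weight

**Corollary 3.2** *(a) For every $N\ge2$ and $\alpha>1$ there is a hierarchical $N$-point space, within $\alpha$ of an ultrametric, with $K(X)\ge N^\theta/5$.*

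*(b) There are spaces with arbitrarily large $\Delta$ for which $K(X)\ge\Delta^{1/10}/3$.*

**Proof:** (a) Take $k=\lfloor\log_2N\rfloor$. Add $N-2^k$ copies of one point $z$, each of mass zero. Place them at distance $1$ from $z$ and from each other, and at the same distances as $z$ from all other points. Count them as members of every block containing $z$, with the same values of the $p_j$ and $g_j$.

The preceding proof still applies. The only new case is that $h$ is not constant on $z$ and its copies, and then $w_h(z)=1$. Lemma 2.1 gives $K(X)\ge\frac29(1-\varepsilon)^kN^\theta$. Now take $\varepsilon$ small.

(b) With $\varepsilon=1/8$ we have $\Delta\le12^k$ and $K(X)\ge\frac13(21/16)^k$, and $(21/16)^{10}>12$. By (5), $\Delta\to\infty$ with $k$. ∎

## 4 Bounding the total weight in terms of the number of points

In this section and the next, $\sigma\ne0$ is balanced and $W=W(\sigma)$. We bound $L(\sigma)$ by moving mass until it cancels. Moving mass $c$ from $x$ to $y$ changes the pairing with a 1-Lipschitz function by at most $|c|\,d(x,y)$.

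### 4.1 Two complementary dominating sets

The first part of the following lemma is Ore's observation on complementary dominating sets [8], applied to the nearest-neighbor graph. We shall use it repeatedly, in the manner of Borůvka's spanning tree algorithm.

**Lemma 4.1** *Let $R$ be a metric space with $n\ge2$ points. There are a map $\nu$, sending each point to a nearest other point, and a partition $R=R_1\cup R_2$ with $\nu(R_1)\subseteq R_2$ and $\nu(R_2)\subseteq R_1$.*

*Suppose further that $\alpha,E>0$ and that $c:R\to[0,\infty)$ satisfies $c(R)\le\alpha E$. Put $\kappa=\log_2(1+\alpha/2)$. Then, for some $i$,*
$$\big(E+c(R_i)\big)\,|R\setminus R_i|^\kappa\le En^\kappa.$$

**Proof:** Order the pairs of points by distance, breaking ties in a fixed way, and let each point choose the first pair containing it. The chosen pairs form a forest, since the last pair of a cycle would be chosen by neither of its ends. A proper two-coloring gives $R_1$ and $R_2$.

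If the inequality failed for both values of $i$, convexity of $s\mapsto s^{-\kappa}$ would give the contradiction
$$2+\alpha\ge2+\frac{c(R)}E>\Big(\frac n{|R_1|}\Big)^\kappa+\Big(\frac n{|R_2|}\Big)^\kappa\ge2^{1+\kappa}=2+\alpha.\qquad∎$$

This allows us to pass from signed widths to distances to sets.

**Lemma 4.2** *There are a non-empty $Y\subseteq X$ with $|Y|\le N/2$, and a balanced $\mu$ supported on $Y$, such that $L(\sigma-\mu)\le W$ and*
$$|\langle\mu,\operatorname{dist}(\cdot,S)\rangle|\le2W\qquad\text{for all non-empty }S\subseteq Y.$$

**Proof:** Apply Lemma 4.1 to $X$, and let $Y$ be the smaller part. Obtain $\mu$ by moving the mass at each $x\notin Y$ to $\nu(x)$. By (1),
$$L(\sigma-\mu)\le\sum_{x\notin Y}|\sigma(x)|r(x)\le W.$$
Let $h$ equal $-1$ exactly on $S$. Outside $S$ we have $f_h=\operatorname{dist}(\cdot,S)$. On $S$ we have $f_h=-r$, because $\nu(S)$ is disjoint from $Y$. Therefore
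$$|\langle\mu,\operatorname{dist}(\cdot,S)\rangle|\le W+\sum_{x\in S}|\sigma(x)|r(x)+\sum_{x\notin Y}|\sigma(x)|r(x)\le2W.\qquad∎$$

### 4.2 Hierarchical spaces

Together with Corollary 3.2, the next result shows that the worst case for hierarchical spaces is $\Theta(N^\theta)$.

**Theorem 4.3** *If $X$ is hierarchical, then $K(X)\le78N^\theta$.*

**Proof:** Take $Y$ and $\mu$ from Lemma 4.2. For non-empty $S\subseteq V\subseteq Y$, define
$$F_V(S)=\sum_{x\in V}\mu(x)\operatorname{dist}(x,S),\qquad \omega(V)=\max_SF_V(S)-\min_SF_V(S).$$
Let $U(V)=\min_{v\in V}L(\mu|_V-\mu(V)\delta_v)$, where $\delta_v$ is the unit mass at $v$. This is the cost of gathering the mass of $V$ at one of its points. We prove by induction that
$$U(V)\le(29|V|^\theta-27)\,\omega(V).\tag{6}$$
This suffices: $U(Y)=L(\mu)$, $\omega(Y)\le4W$ and $|Y|^\theta\le\frac23N^\theta$, so $L(\sigma)\le W+L(\mu)\le78N^\theta W$.

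For a single point, both sides of (6) vanish. Otherwise split $V=A\cup B$ as in Definition 1.2, and write $\omega=\omega(V)$. If $S$ meets both parts, then $F_V(S)=F_A(S\cap A)+F_B(S\cap B)$. Hence $\omega(A)+\omega(B)\le\omega$.

Choose $t\in[0,1]$ with $\omega(A)\le t\omega$ and $\omega(B)\le(1-t)\omega$. Put
$$s=|A|/|V|,\qquad y=s^\theta t,\qquad z=(1-s)^\theta(1-t),\qquad C=29|V|^\theta,$$
and name the parts so that $y\le z$. The inductive hypothesis gives
$$\begin{aligned}U(A)&\le(Cy-27t)\,\omega,\\ U(B)&\le(Cz-27(1-t))\,\omega,\\ U(B)-2\omega(B)&\le(Cz-29(1-t))\,\omega.\end{aligned}\tag{7}$$
With $\tau=1/(1+\theta)=\log_32$, Hölder's inequality gives
$$y^\tau+z^\tau=s^{1-\tau}t^\tau+(1-s)^{1-\tau}(1-t)^\tau\le1.\tag{8}$$

Let $a$ and $b$ attain the minima defining $U(A)$ and $U(B)$. Then
$$U(V)\le U(A)+U(B)+|\mu(A)|\,d(a,b).$$
We estimate the last term in two ways. Replacing $\mu$ by $-\mu$ if necessary, assume that $\mu(A)\ge0$. For non-empty $S\subseteq B$ we have $F_V(S\cup A)=F_B(S)$, and
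$$F_V(S)-F_B(S)=\sum_{x\in A}\mu(x)\operatorname{dist}(x,S)\ge\mu(A)\operatorname{dist}(a,S)-U(A).\tag{9}$$
Taking $S=\{b\}$ gives $\mu(A)d(a,b)\le U(A)+\omega$, and so
$$U(V)\le2U(A)+U(B)+\omega.\tag{10}$$

Alternatively, let $S$ maximize $F_B$ and let $S'$ minimize it. By (9),
$$\omega\ge F_V(S)-F_V(S'\cup A)\ge\omega(B)+\mu(A)\operatorname{dist}(a,B)-U(A).$$
If $b'\in B$ is nearest to $a$, then $d(b',b)\le d(b',a)$, so $d(a,b)\le2\operatorname{dist}(a,B)$. Hence
$$U(V)\le3U(A)+U(B)-2\omega(B)+2\omega.\tag{11}$$

*Case I, in which $t\ge1/27$.* From (8) and $y\le z$ we get $y\le1/3$. The function $y\mapsto(1-y^\tau)^{1/\tau}$ is convex, and equals $1-2y$ at $y=0$ and at $y=1/3$. Thus $2y+z\le1$. By (7) and (10),
$$U(V)\le\big(C(2y+z)-27-27t+1\big)\omega\le(C-27)\omega.$$

*Case II, in which $t<1/27$.* Now $y<1/27$, so $y^\tau\ge\frac{27}8y$. By (8), $z\le z^\tau\le1-3y$. By (7) and (11),
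$$U(V)\le\big(C(3y+z)-27-52t\big)\omega\le(C-27)\omega.$$
This proves (6). ∎

### 4.3 Arbitrary spaces and nearly ultrametric spaces

**Theorem 4.4** *(a) Every $N$-point metric space satisfies $K(X)\le N-1$.*

*(b) If $X$ is within $\alpha$ of an ultrametric, then $K(X)\le N^{\log_2(1+\alpha/2)}-1$.*

**Proof:** (a) Take $Y$ and $\mu$ from Lemma 4.2. We maintain a set $R\subseteq Y$, a balanced $\mu'$ supported on $R$, and a number $E$ such that $L(\mu-\mu')\le E-2W$. Initially $R=Y$, $\mu'=\mu$ and $E=2W$. At every stage, therefore, $|\langle\mu',\operatorname{dist}(\cdot,S)\rangle|\le E$ for non-empty $S\subseteq Y$.

While $\mu'\ne0$, apply Lemma 4.1 to $R$ with $c(a)=|\mu'(a)|\,d(a,\nu(a))$. If $S_+$ and $S_-$ are the sets where $\mu'$ is positive and negative, then
$$c(R)\le\langle\mu',\operatorname{dist}(\cdot,S_-)-\operatorname{dist}(\cdot,S_+)\rangle\le2E.$$
Take the part $R_i$ given by the lemma with $\alpha=2$. Move the mass at each $a\in R_i$ to $\nu(a)$, delete $R_i$ from $R$, and add $c(R_i)$ to $E$. The product $E|R|$ does not increase.

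Since $R$ shrinks, we eventually reach $\mu'=0$. Then $E\le2W|Y|\le NW$, and so $L(\sigma)\le W+(E-2W)\le(N-1)W$.

(b) Let $d_0\le d\le\alpha d_0$, with $d_0$ an ultrametric. We maintain a set $R$ and a map $\pi$ sending each point of $X$ to a $d_0$-nearest point of $R$. Call the fibers of $\pi$ *cells*, and put $\mu'(a)=\sigma(\pi^{-1}(a))$. We also maintain $E$ such that
$$|\langle\sigma-\mu',f\rangle|\le E-W$$
for every $f$ that is 1-Lipschitz for $d$ on each cell. Initially $R=X$ and $E=W$. The ultrametric inequality gives
$$d_0(a,\pi(x))\le d_0(a,x)\qquad(a\in R,\ x\in X).\tag{12}$$

While $\mu'\ne0$, apply Lemma 4.1 to $(R,d_0)$ with $c(a)=|\mu'(a)|\,d(a,\nu(a))$. The classifier $h(x)=\operatorname{sign}\mu'(\pi(x))$ is constant on cells, so $\langle\mu',f_h\rangle\le E$. By (12), $w_h(a)\ge d_0(a,\nu(a))$ for $a\in R$. Hence $c(R)\le\alpha E$.

Take the part $R_i$ given by the lemma. Merge the cell of each $a\in R_i$ into that of $\nu(a)$, delete $R_i$, and add $c(R_i)$ to $E$. The new $\pi$ still selects nearest points. Indeed, suppose that $x$ was in the cell of $a\in R_i$ and that $b\in R\setminus R_i$. Then, using (12),
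$$d_0(x,\nu(a))\le\max\{d_0(x,a),d_0(a,b)\}\le d_0(x,b).$$
The product $E|R|^\kappa$ does not increase. On reaching $\mu'=0$ we have $L(\sigma)\le E-W\le(N^\kappa-1)W$. ∎

### 4.4 Ultrametric spaces

By Corollary 3.2 and Theorem 4.4(b), the worst-case exponent for spaces within $\alpha$ of an ultrametric tends to $\theta$ as $\alpha$ decreases to $1$. At $\alpha=1$ it drops to zero.

**Theorem 4.5** *Every ultrametric space satisfies $K(X)\le\log_2N$. If $N$ is a power of $2$ and $0<\varepsilon<1$, some $N$-point ultrametric space has $K(X)\ge\frac12(1-\varepsilon)\log_2N$.*

**Proof:** In an ultrametric space $V$ with at least two points, being at distance less than $\operatorname{diam}(V)$ is an equivalence relation. So we can split $X$ recursively into two parts, with all cross distances equal to the diameter of the set being split.

At each split, call one part of smallest cardinality *light*. The *rank* of a light part is the number of light parts containing it, including itself. Ranks are at most $\log_2N$, and light parts of equal rank are disjoint.

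Working upward, move the gathered mass of each light part to the point at which the mass of its sibling has been gathered. This gives
$$L(\sigma)\le\sum_{A\text{ light}}|\sigma(A)|\operatorname{dist}(A,X\setminus A).$$
Fix a rank whose contribution to this sum is non-zero. Let $h=\operatorname{sign}\sigma(A)$ on each light part $A$ of that rank, and $h(x)=\operatorname{sign}\sigma(x)$ elsewhere. Then $h$ is a classifier. On each such $A$, the width $w_h$ is constant and at least $\operatorname{dist}(A,X\setminus A)$. So the rank contributes at most $\langle\sigma,f_h\rangle\le W$, which proves the upper bound.

For the lower bound, use the recursions for $\sigma_j$ and $p_j$ in Theorem 3.1, with $\lambda_j=\varepsilon^{1-j}$. Let points whose last differing coordinate is the $j$th be at distance $\lambda_j$. Then $p_k$ is 1-Lipschitz, and (2) gives $L(\sigma)\ge k(1-\varepsilon)/2$.

A maximal block $A$ on which a classifier is constant is a $j$-block for some $j<k$. It has width $\varepsilon^{-j}$ throughout, and $|\sigma(A)|=\varepsilon^j\sum_{x\in A}|\sigma(x)|$. Hence $W\le1$. ∎

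## 5 Bounding the total weight in terms of the diameter

### 5.1 Lipschitz functions of limited range

We return to arbitrary finite metric spaces. Define
$$G(\lambda)=\max\{\langle\sigma,f\rangle: f\text{ is 1-Lipschitz},\ 0\le f\le\lambda\}.$$
Since $\sigma$ is balanced, any interval of length $\lambda$ may replace $[0,\lambda]$. The function $G$ is continuous, concave and non-decreasing, and $G(\lambda)\le\lambda\|\sigma\|_1/2$. Let $\lambda^*\le\operatorname{diam}(X)$ be the least $\lambda$ with $G(\lambda)=L(\sigma)$.

**Lemma 5.1** *For $0<\lambda\le\lambda^*$,*
$$3G(\lambda)\le W+\frac4\lambda\int_0^\lambda G(s)\,ds.$$

**Proof:** Let $f$ attain $G(\lambda)$. Since $G$ is strictly increasing on $[0,\lambda^*]$, we have $\min f=0$ and $\max f=\lambda$.

For $0<y<\lambda$, let $h$ equal $+1$ exactly where $f>y$, and put $g=(f-y-f_h)/2$. Since $w_h\ge|f-y|$,
$$g\le0\text{ where }f>y,\qquad g\ge0\text{ where }f\le y.\tag{13}$$
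The function $g$ is 1-Lipschitz on each class of $h$. If $f(x)>y\ge f(x')$, then
$$0\le g(x')-g(x)\le\tfrac12\big(w_h(x)+w_h(x')\big)\le d(x,x').$$
Thus $g$ is 1-Lipschitz on $X$, and $\langle\sigma,g\rangle\ge(G(\lambda)-W)/2$.

Next we truncate $g$. For small $t>0$, consider
$$f+t(g-f)_+=(1-t)f+t\max\{f,g\},$$
$$f-t(f-\lambda-g)_+=(1-t)f+t\min\{f,g+\lambda\}.$$
Both are 1-Lipschitz and, by (13), take values in $[0,\lambda]$. The optimality of $f$ gives $\langle\sigma,(g-f)_+\rangle\le0$ and $\langle\sigma,(f-\lambda-g)_+\rangle\ge0$. It follows that
$$g_y=\max\{f-\lambda,\min\{g,f\}\}$$
satisfies $\langle\sigma,g_y\rangle\ge(G(\lambda)-W)/2$. This function is 1-Lipschitz, satisfies (13), and lies between $f-\lambda$ and $f$.

Now fix $n$, and let $y_i=(i-\frac12)\lambda/n$ for $1\le i\le n$. Sort the $2n$ functions $f-y_i$ and $g_{y_i}$ pointwise, obtaining $q_1\ge\dots\ge q_{2n}$. Sorting preserves their sum, and each $q_j$ is 1-Lipschitz. By (13), at every point one member of each pair $(f-y_i,g_{y_i})$ is non-negative and the other is non-positive. Hence $q_n\ge0\ge q_{n+1}$.

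We claim that, for $1\le j\le n$, at most $n-j$ of the $2n$ values at a point $x$ exceed $j\lambda/n$. If $f(x)\le j\lambda/n$, none does. Otherwise exactly $j$ of the $y_i$ lie in $[f(x)-j\lambda/n,f(x))$. Their pairs contribute no such value, and every other pair contributes at most one. This proves the claim.

Similarly, at most $n-j$ values are below $-j\lambda/n$. None is if $f(x)-\lambda\ge-j\lambda/n$, and otherwise we use the $j$ levels in $[f(x),f(x)+j\lambda/n)$. Therefore
$$0\le q_{n+1-j}\le j\lambda/n,\qquad -j\lambda/n\le q_{n+j}\le0.$$
Pairing the sum of all $2n$ functions with $\sigma$ gives
$$nG(\lambda)+\frac n2\big(G(\lambda)-W\big)\le2\sum_{j=1}^nG(j\lambda/n).$$
Multiply by $2/n$ and let $n\to\infty$. ∎

### 5.2 Bounds independent of the number of points

**Theorem 5.2** *Let $X$ be any finite metric space with at least two points, and put $D=\operatorname{diam}(X)$.*

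*(a) $K(X)\le\frac53\Delta^{1/3}-1$.*

*(b) Every balanced $\sigma$ satisfies $L(\sigma)^3\le4D\,\|\sigma\|_1\,W(\sigma)^2$.*

*(c) For every $\gamma>0$, every 1-Lipschitz function is within $\gamma$, in the sup-norm, of some $c+\sum_ha_hf_h$ with $\sum_h|a_h|\le\sqrt{D/\gamma}$.*

**Proof:** Put $I(\lambda)=\int_0^\lambda(G(s)+W)\,ds$. Lemma 5.1 says that $3\lambda I'(\lambda)\le4I(\lambda)$, so $I(\lambda)/\lambda^{4/3}$ is non-increasing on $(0,\lambda^*]$. For $0<s\le\lambda^*$ we obtain
$$L(\sigma)+W=I'(\lambda^*)\le\frac43\Big(\frac{\lambda^*}s\Big)^{1/3}\frac{I(s)}s\le\frac43\Big(\frac{\lambda^*}s\Big)^{1/3}\Big(W+\frac{s\|\sigma\|_1}4\Big).$$
Applying this at $\min\{s,\lambda^*\}$ shows that, for all $0<s\le D$,
$$L(\sigma)+W\le\frac43\Big(\frac Ds\Big)^{1/3}\Big(W+\frac{s\|\sigma\|_1}4\Big).\tag{14}$$

For (a), let $s$ be the least positive distance. Then $s\|\sigma\|_1\le W$ by (1), and Lemma 2.1 applies.

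For (b), take $s=2W/\|\sigma\|_1$ in (14) if this is at most $D$. Otherwise $L(\sigma)\le D\|\sigma\|_1/2<W$, and the inequality is immediate.

For (c), the arithmetic–geometric mean inequality and (b) give
$$\sqrt{D/\gamma}\;W+\gamma\|\sigma\|_1\ge\Big(\tfrac{27}4D\|\sigma\|_1W^2\Big)^{1/3}\ge L(\sigma).$$
Modulo constants, the left side is the support function of $\sqrt{D/\gamma}\operatorname{conv}\{f_h\}+[-\gamma,\gamma]^X$. The conclusion follows as in Lemma 2.1. ∎

In particular, suppose that the labels are equally likely and that some 1-Lipschitz function has expected margin $\gamma>0$. By (b), some classifier has expected signed width margin at least $\gamma^{3/2}/(2\sqrt D)$, however many points the space has.

## 6 Conclusions

Signed width functions generate the Lipschitz functions on a finite metric space, up to constants, but the total weight required can be polynomial. Equivalently, the best average margin of a Lipschitz function can exceed that of every width function by a polynomial factor. The worst case is of order $\log N$ for ultrametrics and of order $N^{\log_2(3/2)}$ for hierarchical spaces.

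For arbitrary spaces we have not determined the exact exponents. The exponent of $N$ lies between $\log_2(3/2)$ and $1$, and that of $\Delta$ lies between $1/10$ and $1/3$. We conjecture that $\log_2(3/2)$ is the correct exponent of $N$.
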